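# First Moment Cooperative Tracking of an Unstable Leader at Every Noise Level: Single-Gain Linear Time-Varying Observers Succeed Exactly on Reducible Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider heterogeneous linear followers that track an exponentially unstable linear leader, under the usual output regulation assumptions, over links with independent additive and multiplicative Brownian noises. Strong multiplicative noises are known to obstruct mean square tracking. We ask whether a noise threshold remains for the expected norm of the error, or along sample paths. Suppose that each follower runs a linear observer which applies one deterministic time-varying gain to the sum of its relative measurements. We prove that first moment bounded tracking is achievable at every noise level if and only if the communication digraph is a reducible flow graph. On reducible graphs, periodic gains suffice. On any other graph, strong noises of a common intensity destroy even a fixed moment of order below one. For connected undirected follower graphs with one link from the leader and a common noise intensity, the criterion is that the graph is a tree, even if the leader link has its own gain. If such a graph is regular of degree at least three, triangle-free and not complete bipartite, then above a noise level independent of its size the errors are almost surely unbounded, for all deterministic gains and almost every initial value.

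## I. Introduction

In cooperative output regulation, each follower estimates the leader's state from information supplied by its neighbors and feeds this estimate to a local regulator ([2]). When the links fade, the noise on a link is proportional to the signal that it carries. Raising the observer gain then raises the noise as well.

For first-order agents, Ni and Li ([3]) and Li, Wu and Zhang ([4]) obtained gain conditions for mean square and almost sure consensus under such noises. The almost sure conditions of [4] are weaker than the mean square ones. When both directions of a link share the same noise, [4] reports almost sure consensus for every positive gain. Zong *et al.* ([5]) treated general linear agents with delays. Wang and Elia ([6]) related the loss of mean square stability to heavy-tailed behavior, and Allegra *et al.* ([7]) studied second moment noise thresholds on lattices.

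Li and Li ([1]) considered heterogeneous followers and a possibly unstable leader. They achieved mean square bounded tracking when $\sigma^2\lambda_0^u<\lambda_1/4$. Here $\sigma$ is the largest multiplicative noise intensity, $\lambda_0^u$ is the sum of the positive real parts of the leader's eigenvalues, and $\lambda_1$ is the least eigenvalue of the grounded Laplacian. For a scalar leader with growth rate $a$ and a star graph, they identified the threshold $\sigma^2a=1/2$. Wan and Li ([8]) gave mean square conditions for Markovian switching graphs, and Hou *et al.* ([9]) designed fully distributed protocols for stochastic agents.

For a single discrete-time loop, Ranade and Sahai ([10]) showed how the stabilizable growth rate depends on the order of the moment. Ding *et al.* ([11]) showed that a sufficiently unstable scalar plant observed through multiplicative noise cannot even be kept bounded in probability. A single continuous-time link behaves differently. With gain $g$, the scalar estimation error satisfies $d\delta=(a-g)\delta\,dt-g\sigma\delta\,dw$, so that

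$$\mathbb E|\delta(t)|^q=|\delta(0)|^q\exp\Big\{q\Big(a-g+\tfrac12(q-1)\sigma^2g^2\Big)t\Big\}.\tag{1}$$

At $q=1$ the noise drops out, and any $g>a$ works. This raises the question studied here: **on which networks does the noise threshold disappear when the error is measured in first moment, and can a threshold persist along sample paths?** To our knowledge, the question has not been considered. Under the output regulation assumptions of [1], with an exponentially unstable leader and deterministic linear gains, our contributions are the following.

(i) When each follower has a single time-varying gain, first moment bounded tracking is possible at every noise level exactly on the reducible flow graphs of Hecht and Ullman ([12], [13]). The criterion is combinatorial and does not involve the Laplacian spectrum.

(ii) We give an obstruction, valid for all admissible gains, for moments of any order in $(0,2]$ and for sample paths. It is certified by placing the agents in a Euclidean space so that, at each follower, the directions toward its neighbors are sufficiently spread.

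(iii) For connected undirected follower graphs with one link from the leader and a common noise intensity, the dichotomy also holds for the two-gain observers of [1]. A path of any length tolerates every noise level in first moment, whereas a ring of $N$ followers tolerates only $\sigma^2=O(1/N)$. On triangle-free regular graphs of degree at least three, other than complete bipartite ones, even almost sure tracking has a finite noise threshold.

The positive result lets the followers act in turn, a device familiar from time-varying decentralized control ([14]). The spread condition extends to general moments the trace condition used by Peres, Popov and Sousi ([15]) to prove transience of adaptively steered random walks, and our radial test function is of the same type as theirs. The step that connects it to networks is a time reversal, which turns an arbitrary gain schedule into the steering of such a walk.

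Section II describes the model, Section III states the results, and Section IV works out examples. Section V concludes, and the appendices contain the proofs.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, $\xi^*$ is the conjugate transpose, and $\mathbf e_i$ is the $i$th coordinate vector. For a random vector or matrix $Y$ and $q\ne0$, we write $\|Y\|_q=(\mathbb E\|Y\|^q)^{1/q}$. The letter $c$ denotes positive constants that may change from line to line. Stochastic equations are in the Itô sense.

## II. Problem Formulations

The leader, indexed by $0$, and the followers $i=1,\dots,N$ obey

$$\dot x_0=A_0x_0,\quad y_0=C_0x_0,\qquad \dot x_i=A_ix_i+B_iu_i,\quad y_i=C_ix_i,\tag{2}$$

where $x_0\in\mathbb R^n$ and all outputs lie in $\mathbb R^p$. Let $\alpha$ be the largest real part of an eigenvalue of $A_0$.

The communication digraph $\overline{\mathcal G}$ on $\{0,\dots,N\}$ has no loops and no links into $0$. Its restriction to the followers is $\mathcal G$. The set $\mathcal N_i$ consists of the agents, possibly including $0$, with a link to $i$. Put $\Delta=\max_i|\mathcal N_i|$.

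### A. Admissible distributed observation and cooperative control strategies

Let $\eta_i$ be follower $i$'s estimate of $x_0$, and put $\eta_0=x_0$. The link from $j$ to $i$ delivers

$$dY_{ij}=C_0(\eta_j-\eta_i)(dt+\sigma_{ij}\,dw_{ij})+\Upsilon_{ij}\,d\bar w_{ij},\tag{3}$$

where $\sigma_{ij}\in\mathbb R$, $\Upsilon_{ij}\in\mathbb R^p$, and $w_{ij},\bar w_{ij}$ are scalar standard Brownian motions. Follower $i$ runs

$$d\eta_i=A_0\eta_i\,dt+G_{1i}(t)\sum_{j\in\mathcal N_i\setminus\{0\}}dY_{ij}+G_{2i}(t)\sum_{j\in\mathcal N_i\cap\{0\}}dY_{ij},\tag{4}$$

$$\dot{\hat x}_i=A_i\hat x_i+B_iu_i+H_i(y_i-C_i\hat x_i),\qquad u_i=K_{1i}\hat x_i+K_{2i}\eta_i.\tag{5}$$

An *admissible strategy* consists of constant matrices $H_i,K_{1i},K_{2i}$ and deterministic, locally bounded, piecewise continuous gains $G_{1i}(t),G_{2i}(t)$. Constant gains give the class of [1]. A strategy is *single-gain* if $G_{1i}=G_{2i}=:G_i$ for all $i$.

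A *port* of follower $i$ is a set of neighbors whose measurements are summed before a gain is applied. In the single-gain class, the only port is $\mathcal N_i$. In the full class, the ports are the nonempty sets among $\mathcal N_i\setminus\{0\}$ and $\mathcal N_i\cap\{0\}$.

We write $X$ for the closed-loop state, which collects $x_0$ and all $\eta_i,x_i,\hat x_i$.

**Definition 1.** Let $q>0$. A strategy achieves *$q$th moment bounded output tracking* if, for every deterministic $X(0)$ and every $i$,
$$\limsup_{t\to\infty}\mathbb E\|y_i(t)-y_0(t)\|^q<\infty .$$

By Jensen's inequality, failure at order $q$ implies failure at all higher orders.

### B. Assumptions

**Assumption 1.** The pair $(A_0,C_0)$ is observable. For each follower, $(A_i,B_i)$ is stabilizable, $(A_i,C_i)$ is detectable, and there are matrices $\Pi_i,\Gamma_i$ with $\Pi_iA_0=A_i\Pi_i+B_i\Gamma_i$ and $C_i\Pi_i=C_0$.

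**Assumption 2.** All the Brownian motions $w_{ij},\bar w_{ij}$ are independent.

**Assumption 3.** Every follower is reachable from $0$ in $\overline{\mathcal G}$.

These are the assumptions of [1], except that $\mathcal G$ may be directed.

## III. Main Results

**Definition 2.** Consider a digraph with root $0$, in which parallel links are allowed. Suppose that follower $i$ has incoming links and that all of them come from one vertex $k$. To *merge* $i$ into $k$, delete the links between $i$ and $k$, let every other link leaving $i$ leave $k$ instead, and delete $i$. The digraph is *reducible* if some sequence of merges leaves only the root.

This is reducibility of flow graphs in the sense of [12]. Equivalently ([13]), a rooted digraph is reducible if and only if it becomes acyclic after deleting each link $j\to i$ for which every path from $0$ to $j$ visits $i$. Rooted acyclic digraphs and trees with two-way links are reducible. The smallest irreducible graph has the links $0\to1$, $0\to2$ and $1\leftrightarrow2$.

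**Theorem 1.** *Let Assumptions 1–3 hold and let $\overline{\mathcal G}$ be reducible. For any coefficients $\sigma_{ij}$, there are a single-gain strategy with periodic piecewise constant gains and constants $q>1$, $\beta>0$, $c>0$ such that*
$$\|y_i(t)-y_0(t)\|_q\le c\Big(e^{-\beta t}\|X(0)\|+\max_{k,j}\|\Upsilon_{kj}\|\Big),\qquad t\ge0,\quad i=1,\dots,N.$$
*Without additive noises, the errors also tend to zero exponentially with probability one.*

**Remark 1.** The gains are designed with knowledge of the graph and the $\sigma_{ij}$. They require a common clock and may be very large.

We turn to the obstruction. A *placement* is a family of points $z_0,\dots,z_N\in\mathbb R^m$, not all equal. For a port $\nu$ of follower $i$, put

$$s_\nu=\sum_{j\in\nu}(z_j-z_i),\qquad M_\nu=\sum_{j\in\nu}\sigma_{ij}^2(z_j-z_i)(z_j-z_i)^{\rm T}.\tag{6}$$

The port is *idle* if $z_j=z_i$ for all $j\in\nu$, and *active* otherwise.

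**Definition 3.** For a real number $q\le2$, a placement is *$q$-transverse* if every active port satisfies

$$\mu_\nu:=\operatorname{Tr}M_\nu-(2-q)\lambda_{\max}(M_\nu)>0.\tag{7}$$

For such a placement, with sums over the active ports, define

$$\kappa_q=\max_{\xi\in\mathbb C^m,\ \|\xi\|\le1}\ \sum_\nu\frac{|s_\nu^{\rm T}\xi|^2}{2\big(\operatorname{Tr}M_\nu-(2-q)\xi^*M_\nu\xi\big)}.\tag{8}$$

In particular,

$$0\le\kappa_q\le\frac12\lambda_{\max}\Big(\sum_\nu\frac{s_\nu s_\nu^{\rm T}}{\mu_\nu}\Big)\le\sum_\nu\frac{\|s_\nu\|^2}{2\mu_\nu}.\tag{9}$$

**Theorem 2.** *Let $(A_0,C_0)$ be observable and let Assumption 2 hold. Fix either class of strategies, together with its ports.*

*(I) If $0<q\le2$ and some $q$-transverse placement has $\kappa_q<\alpha$, then no strategy in the class achieves $q$th moment bounded output tracking.*

*(II) If some $0$-transverse placement has $\kappa_0<\alpha$, then for every strategy in the class and Lebesgue-almost every $X(0)$,*
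$$\liminf_{T\to\infty,\ T\in\mathbb N}\ \frac1T\log\max_i\|y_i(T)-y_0(T)\|\ \ge\ \alpha-\kappa_0>0\qquad\text{a.s.}$$

**Remark 2.** Suppose that $\sigma_{i0}\neq0$ on all links from the leader. Place the leader at $0\in\mathbb R$ and all followers at $1$. Theorem 2 shows that, on any graph, tracking of order $q\in(1,2]$ requires

$$\alpha\le\frac1{2(q-1)}\sum_{i:\,0\in\mathcal N_i}\sigma_{i0}^{-2}.\tag{10}$$

By (1), the constant is exact for one scalar follower. Thus $q=1$ is the highest order at which the threshold can disappear, and the order $q$ in Theorem 1 must approach $1$ as the noises grow when $\alpha>0$.

The necessity argument for Theorem 4 in the arXiv version of [1] uses that $\mathbb E|\delta(t)|$ does not tend to zero above the mean square threshold. By (1), this can fail. Placing only one follower of the star at $1$ recovers the conclusion of that theorem whenever $\sigma^2a>1/2$.

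For nonzero $\sigma_{ij}$, condition (7) at $q=1$ says that the vectors $z_j-z_i$ at an active port are not all parallel. Such a placement exists whenever the graph is irreducible, which gives the following characterization.

**Theorem 3.** *Let Assumptions 1–3 hold and let $\alpha>0$.*

*(I) First moment bounded output tracking is achievable by a single-gain strategy for every choice of the noise coefficients if and only if $\overline{\mathcal G}$ is reducible.*

*(II) Suppose that $\overline{\mathcal G}$ is not reducible. No single-gain strategy achieves first moment bounded output tracking if $\alpha\sigma_{ij}^2>N\Delta^2$ on every link. If all $\sigma_{ij}$ equal $\sigma$ and $\sigma^2\alpha>2N\Delta^2$, then none achieves bounded output tracking even of order*
$$q_0=1-\frac1{4\Delta}.$$

The next theorem concerns undirected follower graphs, as in [1]. Its negative statements cover all admissible strategies.

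**Theorem 4.** *Let Assumptions 1–3 hold and let $\alpha>0$. Suppose that $\mathcal G$ is undirected, exactly one follower has a link from the leader, and all $\sigma_{ij}$ equal $\sigma$.*

*(I) First moment bounded output tracking is achievable for every $\sigma$ if and only if $\mathcal G$ is a tree. If $\mathcal G$ contains a cycle, then tracking of order $q_0$ requires $\sigma^2\alpha\le2N\Delta^2$.*

*(II) If $\mathcal G$ is a ring, then first moment bounded output tracking requires*
$$\sigma^2\alpha\le N\tan^2(\pi/N).$$
*If also $N\ge4$, then tracking of any order $q\in(0,2]$ requires $\sigma^2\alpha\le4/q$.*

*(III) Let $\mathcal G$ be regular of degree $D\ge3$, triangle-free, and different from the complete bipartite graph $K_{D,D}$. If $\sigma^2\alpha>D^4/4$, then for every admissible strategy and almost every $X(0)$, the largest output error almost surely grows exponentially along the integer times, at rate at least $\alpha-D^4/(4\sigma^2)$.*

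Theorems 1–4 are proved in Appendix B.

**Remark 3.** The sufficient condition of [1] improves as links are added. Theorem 4 shows that the opposite can happen for weaker notions of tracking. The cause is the summation in (4). Followers that could weight each link separately could keep only a spanning tree and apply Theorem 1.

## IV. Examples

*Example 4.1 (one additional link).* Let 100 followers form an undirected path with a common noise intensity $\sigma$, and link the leader to one end. First moment bounded tracking is achievable for all $\sigma$ and $\alpha$. After the two ends of the path are joined, it requires $\sigma^2\alpha\le100\tan^2(\pi/100)<0.1$.

*Example 4.2 (the cube).* Let eight followers form the cube graph with a common intensity $\sigma$, and link the leader to follower 1. Place the followers at $\{0,1\}^3$ and take $z_0=z_1$. The eight active ports have $M_\nu=\sigma^2I_3$, and $s_\nu$ runs through the vectors $(\pm1,\pm1,\pm1)^{\rm T}$. The placement is $0$-transverse, with $\kappa_0=4/\sigma^2$.

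Hence for $\sigma^2\alpha>4$, every admissible strategy has almost surely unbounded errors for almost every initial value. Deleting five edges so that a tree remains restores first moment bounded tracking at every noise level, and almost sure convergence when there are no additive noises.

*Example 4.3 (the triangle).* Take the links $0\to1$, $0\to2$, $1\leftrightarrow2$, a common intensity $\sigma$, and single-gain strategies. Place the agents at the vertices of a unit equilateral triangle. Each $M_\nu$ has eigenvalues $3\sigma^2/2$ and $\sigma^2/2$, and the two vectors $s_\nu$ have length $\sqrt3$ and meet at $120^\circ$. By (9), tracking of order $q\in(2/3,2]$ requires $\sigma^2\alpha\le9/(6q-4)$.

Now take a scalar leader with $A_0=a>0$ and $C_0=1$, no additive noises, and a common constant gain $g>a$. With $\delta_i=\eta_i-x_0$, the drift of $\log\|\delta\|$ is
$$a-g\,\frac{\|\delta\|^2+(\delta_1-\delta_2)^2}{\|\delta\|^2}-\frac{g^2\sigma^2}{2}\,\frac{(\delta_1^2-\delta_2^2)^2}{\|\delta\|^4}\ \le\ a-g .$$
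The martingale part has bounded integrands, so $\delta(t)\to0$ almost surely for every $\sigma$. Thus, for a given leader, reducibility is not necessary for almost sure convergence at every noise level.

## V. Conclusion

For single-gain linear observers with deterministic time-varying gains and an exponentially unstable leader, the first moment noise threshold is absent exactly on reducible graphs. On many undirected graphs, including the cube with one link from the leader, a finite threshold holds even along sample paths.

Three questions are not settled here: the exact graph criterion for almost sure tracking, the first moment criterion for constant gains, and the criterion for two-gain observers on graphs outside the setting of Theorem 4.

## Appendix A. Definitions and Lemmas

We use standard facts on linear stochastic differential equations from [16, Chs. 2–3]. These are finiteness of all moments on bounded intervals, variation of constants, and mean square convergence of the Euler approximation.

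Let $\mathcal H$ be a digraph with root $0$, possibly with parallel links. Each link $e$ has a tail $j(e)$, a coefficient $\sigma_e$ and its own independent Brownian motion $w_e$. Without additive noises, the single-gain estimation errors $\delta_i=\eta_i-x_0$ satisfy

$$d\delta_i=A_0\delta_i\,dt+G_i(t)C_0\sum_{e\text{ into }i}(\delta_{j(e)}-\delta_i)(dt+\sigma_e\,dw_e),\qquad\delta_0=0.\tag{11}$$

**Definition 4.** A *schedule of length $T$* is a piecewise constant choice of the gains on $[0,T]$. Its *transition matrix* is the random matrix that sends $\delta(0)$ to $\delta(T)$ in (11).

Concatenating schedules multiplies independent transition matrices. If the pairs $(U_l,V_l)$, $l=1,\dots,r$, are independent, then telescoping gives

$$\|U_r\cdots U_1-V_r\cdots V_1\|_1\le\sum_l\|U_l-V_l\|_1\prod_{k\ne l}\max\{\|U_k\|_1,\|V_k\|_1\}.\tag{12}$$

**Lemma 1.** *Let $(A_0,C_0)$ be observable, and let $\mathcal H$ have one follower with $D\ge1$ links from the root. For every $\varepsilon>0$ there is a schedule of length at most $\varepsilon$ whose transition matrix $S$ satisfies $\|S\|_1\le\varepsilon$.*

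*Proof.* Equation (11) reads
$$d\delta=A_0\delta\,dt-G(t)C_0\delta\,(D\,dt+\bar\sigma\,dw),$$
where $\bar\sigma^2=\sum_e\sigma_e^2$ and $w$ is a standard Brownian motion.

We first approximate a projection. Given $x$ with $C_0x\ne0$, put $L=x(C_0x)^{\rm T}/\|C_0x\|^2$ and $Q=LC_0$. Then $Q^2=Q$ and $Qx=x$. Apply the pulse $G=gL$ on $[0,\tau]$, with $g=\tau^{-2}$. If $A_0$ is replaced by zero, the transition matrix from time $s$ to time $t$ is $S_0(t,s)=I-Q+\theta(t,s)Q$, where
$$\theta(t,s)=\exp\big\{-(gD+g^2\bar\sigma^2/2)(t-s)-g\bar\sigma(w(t)-w(s))\big\}.$$
Since $\theta(t,s)$ is positive with mean $e^{-gD(t-s)}$, we have $\|S_0(t,s)\|_1\le c_Q:=\|I-Q\|+\|Q\|$ for every $g>0$.

The true transition matrix satisfies
$$S(t)=S_0(t,0)+\int_0^tS_0(t,s)A_0S(s)\,ds,$$
and $S_0(t,s)$ is independent of $S(s)$. Gronwall's inequality gives $\|S(t)\|_1\le c_Qe^{c_Q\|A_0\|t}$. Therefore
$$\|S(\tau)-(I-Q)\|_1\le\|Q\|e^{-D/\tau}+\tau c_Q^2\|A_0\|e^{c_Q\|A_0\|\tau}\longrightarrow0\quad\text{as }\tau\to0.$$

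We next find projections whose product with short free motions vanishes. Put $W_0=\mathbb R^n$. If $W_{l-1}$ contains some $x'\ne0$, observability and analyticity give $t_l\in(0,\varepsilon/(2n))$ with $C_0e^{A_0t_l}x'\ne0$. Let $Q_l$ be the projection built from $x=e^{A_0t_l}x'$, and put
$$W_l=(I-Q_l)e^{A_0t_l}W_{l-1}.$$
The vector $x'$ is mapped to zero, so $\dim W_l<\dim W_{l-1}$. Hence, for some $r\le n$,
$$(I-Q_r)e^{A_0t_r}\cdots(I-Q_1)e^{A_0t_1}=0.$$

For $l=1,\dots,r$, use zero gain for time $t_l$ and then the pulse for $Q_l$. By (12), this schedule has the required properties when $\tau$ is small. $\square$

**Lemma 2.** *The conclusion of Lemma 1 holds for every reducible $\mathcal H$.*

*Proof.* We use induction on the number of followers. Lemma 1 covers one follower. Otherwise, let $i$ be a follower whose merge into $k$ gives a reducible graph $\mathcal H'$. Surviving links keep their coefficients and noises.

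Let $P$ be the matrix that deletes the block $\delta_i$. Let $J$ insert the block $\delta_i=\delta_k$, which is zero if $k=0$. Then $PJ=I$, $\|P\|=1$ and $\|J\|\le\sqrt2$. We combine two kinds of step.

*Copy steps.* Set all gains except $G_i$ to zero. Then $\dot\delta_j=A_0\delta_j$ for $j\ne i$. Since all links into $i$ come from $k$, the difference $\delta_i-\delta_k$ obeys the equation of Lemma 1. That lemma gives arbitrarily short schedules whose transition matrices $R$ make $\|R-JP\|_1$ arbitrarily small.

*Work steps.* Set $G_i=0$ and hold the other gains constant for time $h$. Write (11) as $d\delta=F_0\delta\,dt+\sum_eF_e\delta\,dw_e$. Let $F_0',F_e'$ be the corresponding matrices for $\mathcal H'$ with the same gains, where $F_e'=0$ for deleted links. By the definition of a merge,
$$PF_0J=F_0',\qquad PF_eJ=F_e'.$$

Let $S,S'$ be the transition matrices on $\mathcal H,\mathcal H'$, driven by the same noises. We have $\mathbb ES=e^{F_0h}$ and $\|S-I-\sum_eF_ew_e(h)\|_2=O(h)$, and likewise for $S'$. Hence $U=PSJ$ and $Z=U-S'$ satisfy $\mathbb EZ=O(h^2)$ and $\|Z\|_2=O(h)$. Also $\mathbb EU=I+O(h)$ and $\|U-I\|_2=O(h^{1/2})$. Consequently,

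$$\mathbb E[U^{\rm T}U]=I+O(h),\qquad\mathbb E[U^{\rm T}Z]=O(h^{3/2}),\qquad\mathbb E\|Z\|^2=O(h^2).\tag{13}$$

*The schedule.* By induction, fix a schedule for $\mathcal H'$ of length at most $\varepsilon/2$ whose transition matrix has expected norm at most $\varepsilon/4$. Cut it into pieces of lengths $h_1,\dots,h_r\le h$ on which the gains are constant. Let $S_l,S_l',U_l,Z_l$ be the matrices of the corresponding work steps.

The difference $E_l=U_l\cdots U_1-S_l'\cdots S_1'$ satisfies
$$E_l=U_lE_{l-1}+Z_lS_{l-1}'\cdots S_1',\qquad E_0=0.$$
The products $S_{l-1}'\cdots S_1'$ have uniformly bounded second moments. Put $b_l=\mathbb E\operatorname{Tr}(E_l^{\rm T}E_l)$. Independence and (13) give
$$b_l\le(1+ch_l)b_{l-1}+ch_l^{3/2}b_{l-1}^{1/2}+ch_l^2\le(1+2ch_l)b_{l-1}+2ch_l^2 .$$
Thus $b_r=O(h)$. Fix $h$ so small that $\|U_r\cdots U_1\|_1\le\varepsilon/2$.

On $\mathcal H$, run these $r$ work steps, with a copy step before the first and after each of them. If every copy matrix were exactly $JP$, the transition matrix would be
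$$JP\,S_r\,JP\cdots JP\,S_1\,JP=J\,U_r\cdots U_1\,P,$$
whose expected norm is at most $\varepsilon/\sqrt2$. The number $r$ is now fixed. By (12), sufficiently short and accurate copy steps make both the total length and the expected norm at most $\varepsilon$. $\square$

The next lemma is the standard time reversal of a linear stochastic flow.

**Lemma 3.** *Let $d\Phi=F_0(t)\Phi\,dt+\sum_eF_e(t)\Phi\,dw_e$ with $\Phi(0)=I$, where the coefficients are deterministic, bounded and piecewise continuous on $[0,T]$. Put $\tilde w_e(\tau)=w_e(T)-w_e(T-\tau)$. In the filtration of these Brownian motions, let*
$$d\Psi=F_0(T-\tau)^{\rm T}\Psi\,d\tau+\sum_eF_e(T-\tau)^{\rm T}\Psi\,d\tilde w_e,\qquad\Psi(0)=I.$$
*Then $\Psi(T)=\Phi(T)^{\rm T}$ almost surely.*

*Proof.* Divide $[0,T]$ into equal consecutive intervals $I_1,\dots,I_r$, and put
$$V_l=I+\int_{I_l}F_0\,dt+\sum_e\int_{I_l}F_e\,dw_e .$$
The Euler approximation $V_r\cdots V_1$ converges in mean square to $\Phi(T)$. Since the integrands are deterministic, its transpose $V_1^{\rm T}\cdots V_r^{\rm T}$ is the Euler approximation of $\Psi(T)$. Let $r\to\infty$. $\square$

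For a fixed strategy, the closed loop (2)–(5) without additive noises has the form

$$dX=\mathbf AX\,dt+\sum_\nu\mathbf G_\nu(t)\sum_{j\in\nu}\mathbf C_{ij}X\,(dt+\sigma_{ij}\,dw_{ij}).\tag{14}$$

Here $i$ is the follower that owns the port $\nu$, and $\mathbf C_{ij}X=C_0(\eta_j-\eta_i)$. The matrix $\mathbf G_\nu(t)$ applies the gain of that port in the block $\eta_i$, and $\mathbf A$ is the closed-loop matrix when all port gains vanish.

Let $\Phi(t)$ be the fundamental matrix of (14), and define $O_k$ by $O_kX=y_k-y_0$. With additive noises, the state is

$$X(t)=\Phi(t)X(0)+X^\circ(t),\tag{15}$$

where $X^\circ$ is the solution that starts at zero.

**Lemma 4.** *Under the assumptions of Theorem 2, let a placement be $q$-transverse, where $q\le2$ and $q\ne0$. If $z_k\ne z_0$, then there is $c>0$ such that*
$$\|O_k\Phi(T)\|_q\ge c\,e^{(\alpha-\kappa_q)T}\qquad\text{for all }T>0.$$

*Proof.* Translate the placement so that $z_0=0$. Choose $\lambda\in\mathbb C$ and a unit vector $v\in\mathbb C^n$ with $A_0v=\lambda v$ and $\operatorname{Re}\lambda=\alpha$. By observability, $C_0v\ne0$.

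*Step 1: the local controller.* For $b=(b_0,\dots,b_N)\in\mathbb R^{N+1}$, let $\chi^b$ be the complex solution of $\dot\chi=\mathbf A\chi$ with $\eta_j(0)=b_jv$ for $j=0,\dots,N$, and all other initial states zero. Then

$$\mathbf C_{ij}\chi^b(t)=(b_j-b_i)e^{\lambda t}C_0v,\qquad O_k\chi^b(t)=b_kr(t)-b_0e^{\lambda t}C_0v.\tag{16}$$

Here $r(t)$ is the output of follower $k$ under (5), starting from rest with input $\eta_k=e^{\lambda t}v$.

If $b=\mathbf 1$, all relative measurements vanish, so $\chi^{\mathbf 1}$ also solves (14). Hence
$$\sqrt{N+1}\,\|O_k\Phi(T)\|\ge\|r(T)-e^{\lambda T}C_0v\|\qquad\text{a.s.}$$
Since $\kappa_q\geq0$, this proves the claim at those $T$ for which $\|r(T)\|\le\frac12e^{\alpha T}\|C_0v\|$. For any other $T$, choose a real unit vector $\theta\in\mathbb R^p$ with

$$|\theta^{\rm T}r(T)|\ge\frac{\|r(T)\|}{\sqrt2}\ge\frac{\|C_0v\|}{2\sqrt2}\,e^{\alpha T}.\tag{17}$$

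*Step 2: time reversal.* Apply Lemma 3 to (14), and put $\psi(\tau)=\Psi(\tau)O_k^{\rm T}\theta$. Let $b(l)$ be the vector of $l$th coordinates of $z_0,\dots,z_N$. Define $\xi(\tau)\in\mathbb C^m$ by
$$\xi_l(\tau)=\psi(\tau)^{\rm T}\chi^{b(l)}(T-\tau),\qquad l=1,\dots,m.$$
In $d\xi$, the terms containing $\mathbf A$ cancel. By (16),

$$d\xi=\sum_\nu\gamma_\nu(\tau)\sum_{j\in\nu}(z_j-z_i)(d\tau+\sigma_{ij}\,d\tilde w_{ij}),\tag{18}$$

where
$$\gamma_\nu(\tau)=e^{\lambda(T-\tau)}\psi(\tau)^{\rm T}\mathbf G_\nu(T-\tau)C_0v .$$
The gains enter (18) only through these scalars, which are adapted to the reversed filtration and have finite moments of all orders. Idle ports contribute nothing. Since $\xi_l(T)=\theta^{\rm T}O_k\Phi(T)\chi^{b(l)}(0)$, the endpoints satisfy

$$\xi(0)=\big(\theta^{\rm T}r(T)\big)z_k,\qquad\|\xi(T)\|\le\Big(\sum_j\|z_j\|^2\Big)^{1/2}\|O_k\Phi(T)\|.\tag{19}$$

*Step 3: the radial estimate.* For $\epsilon>0$, put $\rho=(\|\xi\|^2+\epsilon)^{1/2}$ and $\hat\xi=\xi/\rho$. By Itô's formula on $\mathbb C^m=\mathbb R^{2m}$, the drift of $\rho^q$ is $q\rho^{q-2}\sum_\nu\Lambda_\nu$, where
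$$\Lambda_\nu=\operatorname{Re}(\gamma_\nu\xi^*s_\nu)+\frac{|\gamma_\nu|^2}{2}\operatorname{Tr}M_\nu-\frac{2-q}{2}\sum_{j\in\nu}\sigma_{ij}^2\Big(\operatorname{Re}\big(\gamma_\nu\hat\xi^*(z_j-z_i)\big)\Big)^2 .$$
The last sum is at most $|\gamma_\nu|^2\hat\xi^*M_\nu\hat\xi$. For an active port, put
$$a_\nu=\operatorname{Tr}M_\nu-(2-q)\hat\xi^*M_\nu\hat\xi,$$
which is positive by (7). Completing the square gives
$$\Lambda_\nu\ge-\rho|\gamma_\nu||s_\nu^{\rm T}\hat\xi|+\frac{a_\nu}{2}|\gamma_\nu|^2\ge-\rho^2\,\frac{|s_\nu^{\rm T}\hat\xi|^2}{2a_\nu}.$$
By (8), $\sum_\nu\Lambda_\nu\ge-\kappa_q\rho^2$, whatever the values of the $\gamma_\nu$.

For fixed $\epsilon$, the gradient of $\rho^q$ grows at most linearly, so the stochastic integral in $d\rho^q$ is a martingale. Thus $e^{q\kappa_q\tau}\,\mathbb E\rho(\tau)^q$ is nondecreasing if $q>0$ and nonincreasing if $q<0$. Letting $\epsilon\downarrow0$ and taking the power $1/q$ gives, in both cases,
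$$\|\xi(T)\|_q\ge e^{-\kappa_qT}\|\xi(0)\|.$$
Together with (17) and (19), this proves the lemma. $\square$

## Appendix B. Proofs of Theorems

*Proof of Theorem 1.* By Lemma 2, there is a schedule of some length $T>0$ whose transition matrix satisfies $\|S\|_1\le1/2$. Repeat it periodically. Since $S$ has all moments, dominated convergence gives $q\in(1,2]$ with $\varrho:=\|S\|_q<1$.

Put $\overline\Upsilon=\max\|\Upsilon_{ij}\|$. For $0\le t\le T$, the estimation error is
$$\delta(lT+t)=S_l(t)\delta(lT)+R_l(t),$$
where $S_l(t)$ is the transition matrix within the period and $R_l$ is the response to the additive noises of that period. The pair $(S_l,R_l)$ is independent of $\delta(lT)$, and its law does not depend on $l$. Moreover,
$$\big\|\sup_t\|S_l(t)\|\big\|_2\le c,\qquad\big\|\sup_t\|R_l(t)\|\big\|_2\le c\overline\Upsilon.$$
Hence $\|\delta((l+1)T)\|_q\le\varrho\|\delta(lT)\|_q+c\overline\Upsilon$, and

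$$\Big\|\sup_{0\le t\le T}\|\delta(lT+t)\|\Big\|_q\le c\big(\varrho^l\|\delta(0)\|+\overline\Upsilon\big).\tag{20}$$

If $\overline\Upsilon=0$, Markov's inequality and the Borel–Cantelli lemma show that $\delta(t)$ decays exponentially almost surely.

Choose $K_{1i},H_i$ so that $A_i+B_iK_{1i}$ and $A_i-H_iC_i$ are Hurwitz, and take $K_{2i}=\Gamma_i-K_{1i}\Pi_i$. Put $\tilde x_i=x_i-\hat x_i$ and $\zeta_i=x_i-\Pi_ix_0$. Assumption 1 gives
$$\dot{\tilde x}_i=(A_i-H_iC_i)\tilde x_i,\qquad\dot\zeta_i=(A_i+B_iK_{1i})\zeta_i-B_iK_{1i}\tilde x_i+B_iK_{2i}\delta_i,$$
and $y_i-y_0=C_i\zeta_i$. This is an exponentially stable linear system driven by $\delta_i$. The moment bound follows from (20) and Minkowski's inequality, and the almost sure statement follows path by path. $\square$

*Proof of Theorem 2.* Fix $k$ with $z_k\ne z_0$.

(I) Suppose that tracking of order $q$ holds. Apply Definition 1 to $X(0)=0$ and to each coordinate vector. By (15), $\limsup_{T\to\infty}\mathbb E\|O_k\Phi(T)\|^q<\infty$. This contradicts Lemma 4.

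(II) The inequalities (7) are strict. The placement is therefore $q$-transverse for negative $q$ near zero, and $\kappa_q\to\kappa_0$ as $q\uparrow0$. Given $\beta<\alpha-\kappa_0$, choose such a $q$ with $\beta<\alpha-\kappa_q$. Lemma 4 and Markov's inequality give
$$\mathbb P\big(\|O_k\Phi(T)\|\le e^{\beta T}\big)\le c\,e^{-|q|(\alpha-\kappa_q-\beta)T}.$$
So, almost surely, $\|O_k\Phi(T)\|>e^{\beta T}$ for all large integers $T$.

Fix a noise realization with this property and a ball of initial values. For large $T$, the initial values with
$$\|O_k\Phi(T)X(0)+O_kX^\circ(T)\|\le T^{-2}e^{\beta T}$$
lie in a slab of width at most $2T^{-2}$. Their Lebesgue measure within the ball is therefore $O(T^{-2})$. By the Borel–Cantelli lemma, almost every $X(0)$ lies in only finitely many of these sets.

Fubini's theorem now shows that, for almost every $X(0)$, the lower limit in (II) is almost surely at least $\beta$. Let $\beta\uparrow\alpha-\kappa_0$ along a sequence. $\square$

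*Proof of Theorem 3.* Part (I) follows from Theorem 1 and part (II), so it suffices to prove (II).

Perform merges until none is possible. Since $\overline{\mathcal G}$ is not reducible, some follower survives. Each surviving vertex represents a class, consisting of itself and the vertices merged into it directly or indirectly. The classes have two properties.

(a) A follower that was merged away has all its original neighbors in its own class. Indeed, its incoming links that were deleted before its merge came from vertices already merged into it. The remaining ones came from the class that it joined, and classes only grow.

(b) A surviving follower has original neighbors in at least two classes other than its own. Indeed, its incoming links in the final graph are exactly its original links from other classes. There is at least one, because merges preserve reachability from the root. If all came from one class, another merge would be possible.

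Place the classes at distinct vertices of a regular simplex with edge length $\sqrt2$. By (a), the ports of the merged followers are idle. At a surviving follower, there are $D\le\Delta$ nonzero vectors $z_j-z_i$, counted with multiplicity, and each has squared length $2$. Thus $\|s_\nu\|^2\le2\Delta^2$. By (b), two of these vectors, $d$ and $d'$, satisfy $d^{\rm T}d'=1$. The matrix $dd^{\rm T}+d'd'^{\rm T}$ has nonzero eigenvalues $3$ and $1$.

The function $\operatorname{Tr}M-\lambda_{\max}(M)$ is nonnegative and superadditive on positive semidefinite matrices. With $\underline\sigma^2$ the least value of $\sigma_{ij}^2$ over the links, it follows that
$$\operatorname{Tr}M_\nu-\lambda_{\max}(M_\nu)\ge\underline\sigma^2 .$$
The placement is $1$-transverse, and (9) gives $\kappa_1\le N\Delta^2/\underline\sigma^2$.

If all $\sigma_{ij}$ equal $\sigma$, then $\operatorname{Tr}M_\nu=2D\sigma^2$ and $\lambda_{\max}(M_\nu)\le(2D-1)\sigma^2$. At $q=q_0$,
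$$\mu_\nu\ge\sigma^2\Big(1-\frac{2D-1}{4\Delta}\Big)\ge\frac{\sigma^2}{2},$$
so $\kappa_{q_0}\le2N\Delta^2/\sigma^2$. Both claims follow from Theorem 2(I). $\square$

*Proof of Theorem 4.* Let follower 1 be the one linked to the leader. By Assumption 3, $\mathcal G$ is connected. In each placement below we take $z_0=z_1$, so that the leader port is idle.

(I) If $\mathcal G$ is a tree, merge leaves other than follower 1 into their neighbors, and finally merge $1$ into $0$. Theorem 1 applies.

Otherwise, delete vertices of degree one from $\mathcal G$ until none remains. The resulting core is nonempty and has minimum degree at least two. Each deleted vertex belongs to a tree attached to a unique core vertex. Place the core vertices at distinct vertices of a regular simplex with edge length $\sqrt2$, and place each attached tree at the point of its core vertex.

The ports outside the core are idle, and each core vertex has neighbors at two or more other vertices of the simplex. The estimates in the proof of Theorem 3 give $\kappa_{q_0}\le2N\Delta^2/\sigma^2$. Apply Theorem 2(I).

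(II) Place the ring on a regular $N$-gon with unit sides, and put $\varphi=\pi/N$. At a vertex with unit tangent $\mathbf t$ and inward unit normal $\mathbf n$, the two difference vectors are $\pm\cos\varphi\,\mathbf t+\sin\varphi\,\mathbf n$. Hence
$$s_\nu=2\sin\varphi\,\mathbf n,\qquad M_\nu=2\sigma^2\big(\cos^2\varphi\,\mathbf t\mathbf t^{\rm T}+\sin^2\varphi\,\mathbf n\mathbf n^{\rm T}\big).$$
The placement is $1$-transverse. For $\|\xi\|\le1$,
$$\operatorname{Tr}M_\nu-\xi^*M_\nu\xi\ge2\sigma^2\cos^2\varphi\,|\mathbf n^{\rm T}\xi|^2 .$$
Each term of (8) is therefore at most $\tan^2\varphi/\sigma^2$, and $\kappa_1\le N\tan^2\varphi/\sigma^2$.

For $N\ge4$, number the followers around the ring and take instead $z_i=\mathbf e_i+\mathbf e_{i+1}$, with indices modulo $N$. The difference vectors $\mathbf e_{i+2}-\mathbf e_i$ and $\mathbf e_{i-1}-\mathbf e_{i+1}$ are orthogonal with squared length $2$, so $\mu_\nu=2q\sigma^2$. The matrix with columns $s_\nu$ is a signed sum of four permutation matrices and has norm at most $4$. By (9), $\kappa_q\le4/(q\sigma^2)$. Theorem 2(I) gives both claims.

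(III) Let $\mathcal A$ be the adjacency matrix of $\mathcal G$, and take $z_i=(I+\mathcal A/D)\mathbf e_i$. Fix $i$. For each neighbor $j$ of $i$ in $\mathcal G$,
$$z_j-z_i=\Big(\mathbf e_j-\frac{\mathcal A\mathbf e_i}{D}\Big)+\Big(\frac{\mathcal A\mathbf e_j}{D}-\mathbf e_i\Big).$$
The first term is supported on the neighbors of $i$. The second is supported outside that set, because there are no triangles. Let $n_{jk}$ be the number of common neighbors of $j$ and $k$, so that $n_{jj}=D$. The Gram matrix $W$ of the $D$ difference vectors has entries
$$W_{jk}=\mathbb 1_{\{j=k\}}+1-\frac3D+\frac{n_{jk}}{D^2}.$$
These are nonnegative, and $\operatorname{Tr}W=2(D-1)$.

Every row contains an entry with $n_{jk}\le D-1$. Otherwise, all $D$ neighbors of $i$ would have the same $D$ neighbors, and regularity and connectedness would force $\mathcal G=K_{D,D}$. So every row sum of $W$, and hence $\lambda_{\max}(W)$, is at most $D-1-D^{-2}$. The matrices $M_\nu$ and $\sigma^2W$ have the same nonzero eigenvalues. Therefore
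$$\operatorname{Tr}M_\nu-2\lambda_{\max}(M_\nu)\ge\frac{2\sigma^2}{D^2},$$
and the placement is $0$-transverse.

The matrix with columns $s_\nu$ is $(I+\mathcal A/D)(\mathcal A-DI)=(\mathcal A^2-D^2I)/D$, whose norm is at most $D$. By (9), $\kappa_0\le D^4/(4\sigma^2)$. Theorem 2(II) completes the proof. $\square$
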